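\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}

\begin{document}
\title{\textbf{Sharp convergence rates for dynamic programming in optimal switching problems with negative and vanishing switching costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the error made when a finite-horizon optimal switching problem in continuous time is solved by backward induction on a grid of step $h$. The switching costs satisfy the triangle inequality, but they may be negative and round trips may be free. The state is an uncontrolled, possibly degenerate It\^o process with bounded coefficients. If the costs are of class $C_b^{2,\beta}$ with $0<\beta\le1$, the coefficients and running rewards are bounded and $\beta$-H\"older, and the terminal rewards are consistent with the costs, then the error is $O(h^{\beta/2})$. This order is optimal over the class for every $\beta$. The order $1/2$ cannot be improved for smooth costs, and no rate holds for non-negative $C^1$ costs. The main tool is a scale-invariant estimate for the number of switches made by a nearly optimal strategy.
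\end{abstract}

\noindent\textbf{MSC2020 Classification:} 93E20, 60G40, 49M25, 65C30.

\medskip
\noindent\textbf{Key words:} optimal switching, signed switching costs, free loops, dynamic programming, rate of convergence.

\section{Introduction}
Martyr \cite{MartyrD} showed that explicit backward induction solves the discrete-time optimal switching problem when the switching costs are signed. A principal use of this recursion is to approximate a problem in continuous time. The standard error estimates for that approximation require the costs to be bounded below by a positive constant, because this is how the number of switches is controlled. They do not apply, for example, to an asset that can be resold at a spread which sometimes closes. This paper finds the rate of convergence without any such bound.

\subsection{Literature review}
The recursion was used as a numerical method in \cite{CL,ACLP}. Convergence of order essentially $1/2$, for Lipschitz costs with a positive lower bound, was proved by Gassiat, Kharroubi and Pham \cite{GKP}, Chassagneux, Elie and Kharroubi \cite{CEK}, and Chassagneux and Richou \cite{CR}. These are the closest earlier results. They allow mode-dependent dynamics or nonlinear drivers, neither of which is considered here. Signed costs in continuous time are treated in \cite{GT,LNO,MartyrC}, where the subject is existence and representation of the value.

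For identically zero costs and controlled dynamics, rates were obtained in \cite{Krylov,JPR}. Barles and Jakobsen \cite{BJ} derived error bounds by introducing a small artificial switching cost, and a state-dependent version of that device is used below. The difficulty here lies between the zero and the positive case: a cost may pass through all small scales, and different pairs of modes may be at different scales at the same time.

\subsection{Aim and results}
The main result, Theorem~\ref{thm:main}, states that the value and the strategy computed by the recursion are accurate to within $Ch^{\beta/2}$. It assumes an uncontrolled state with bounded coefficients, $\beta$-H\"older data, consistent terminal rewards, and $C_b^{2,\beta}$ costs satisfying the triangle inequality (Assumptions~\ref{ass:state} and~\ref{ass:costs}). In particular, for bounded Lipschitz data and $C_b^{2,1}$ costs the order is $1/2$, with no logarithmic factor. No ellipticity, sign condition or exclusion of free loops is needed.

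Section~\ref{sec:sharp} shows that the exponent is optimal for each $\beta$, and that no uniform rate follows from a $C^2$ bound on signed costs. It also shows that the Lipschitz hypothesis of the earlier literature gives no rate once the costs are allowed to touch zero.

The proof rests on Theorem~\ref{thm:count}, which holds in any filtration. Roughly, while the costs change little \emph{relative to their own sizes} and the running rewards change little, a good strategy makes a bounded number of switches on average, however small the costs are.

\section{Optimal switching and its discretisation}
\subsection{Definitions}
\subsubsection{Probabilistic setup.}
Let $(\Omega,\F,(\F_t)_{t\ge0},\mathsf P)$ satisfy the usual conditions, with $\F_0$ trivial, and let it carry a finite-dimensional Brownian motion $W$. The state is an $\R^q$-valued It\^o process $Z=(Z_t)_{t\ge0}$. Its first $d$ coordinates are denoted by $X$. A function of $x\in\R^d$ is also regarded as a function of $z\in\R^q$. The horizon of the switching problem is $1$.

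\subsubsection{Optimal switching definitions.}
The data consist of:
\begin{enumerate}
\item the modes $\I=\{1,\dots,m\}$, $m\ge2$, and an initial mode $i_0$;
\item running rewards $\psi_i(Z_t)$;
\item terminal rewards $\Gamma_i$, which are integrable and $\F_1$-measurable;
\item real-valued switching costs $\gamma_{i,j}(X_t)$.
\end{enumerate}
An ordered pair $e=(i,j)$ with $i\ne j$ is called an \emph{edge}.

\begin{definition}\label{def:strategy}
A strategy $\alpha=(\tau_n,\iota_n)_{n\ge0}$ consists of non-decreasing stopping times $\tau_n$ with values in $[0,1]\cup\{\infty\}$ and $\F_{\tau_n}$-measurable modes $\iota_n$, with $\tau_0=0$ and $\iota_0=i_0$. The number of switches $N=\#\{n\ge1:\tau_n\le1\}$ is required to be bounded, and $e_n=(\iota_{n-1},\iota_n)$ is an edge for $1\le n\le N$. The mode indicator is $\uu_t=\iota_n$ for $\tau_n\le t<\tau_{n+1}$.
\end{definition}

Several switches at one instant, and switches at time $1$, are permitted.

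\subsection{The optimal switching problem}
The performance index and the value are
\[
J(\alpha)=\E\bigg[\int_0^1\psi_{\uu_t}(Z_t)\,dt+\Gamma_{\uu_1}-\sum_{n=1}^N\gamma_{e_n}(X_{\tau_n})\bigg],\qquad V=\sup_\alpha J(\alpha).
\]
By dominated convergence, $V$ is unchanged if, as in \cite{MartyrC}, $N$ is only required to be finite and the partial sums of the costs to have an integrable bound.

Let $T\ge1$ be an integer, $h=1/T$ and $t_k=kh$. The recursion of \cite{MartyrD} is
\begin{equation}\label{eq:DP}
Y^i_T=\Gamma_i,\qquad
Y^i_k=\max_{j\in\I}\Big\{-\gamma_{i,j}(X_{t_k})+h\psi_j(Z_{t_k})+\E\big[Y^j_{k+1}\,\big|\,\F_{t_k}\big]\Big\}.
\end{equation}
Let $\alpha^h$ be the strategy which moves at each $t_k<1$ to the least maximiser in \eqref{eq:DP}. Let $V^h$ be the supremum of $J$ over strategies which switch only at grid times.

\subsection{Notation, conventions and assumptions}
Fix $\beta\in(0,1]$ and put
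\[
p=\frac{\beta}{2+\beta}\in(0,1/3].
\]
The class $C_b^{2,\beta}$ consists of the bounded functions with bounded first and second derivatives, the latter being $\beta$-H\"older.

\begin{assumption}\label{ass:state}
The drift and diffusion coefficients of $Z$ are bounded and progressively measurable, and
\[
dX_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t .
\]
The functions $b$, $\sigma$ and $\psi_i$ are bounded and $\beta$-H\"older.
\end{assumption}

The case $Z=X$ is that of a diffusion. In general the remaining coordinates need not be Markovian.

\begin{assumption}\label{ass:costs}
Each $\gamma_{i,j}$ belongs to $C_b^{2,\beta}(\R^d)$. For all $i,j,l\in\I$,
\[
\gamma_{i,i}=0\quad\text{and}\quad\gamma_{i,l}\le\gamma_{i,j}+\gamma_{j,l}\quad\text{on }\R^d,\qquad
\Gamma_i\ge\Gamma_j-\gamma_{i,j}(X_1)\quad\text{a.s.}
\]
\end{assumption}

The letter $C$ denotes a finite constant which may change from line to line. It depends only on $m$, $\beta$, the dimensions, and the bounds and H\"older constants in these two assumptions. For $g\in C_b^{2,\beta}$ write
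\[
\mathcal Lg(z)=b(z)\cdot\nabla g(x)+\tfrac12\operatorname{tr}\big(\sigma\sigma^{\top}(z)D^2g(x)\big).
\]
This function is bounded and $\beta$-H\"older.

\section{Reduction to small positive costs}\label{sec:reduction}
This section compares the grid problem with a continuous-time problem in which each switch carries a small surcharge.

The signs are first removed by a potential, as in Johnson's treatment of negative edge lengths \cite{Johnson}. Define
\[
P_j=\frac1m\sum_{l\in\I}\gamma_{l,j},\quad
c_{i,j}=\gamma_{i,j}+P_i-P_j,\quad
r_i=\psi_i+\mathcal LP_i,\quad G_i=\Gamma_i-P_i(X_1).
\]
The triangle inequality gives
\begin{equation}\label{eq:cpos}
c_{i,j}=\frac1m\sum_{l\in\I}(\gamma_{l,i}+\gamma_{i,j}-\gamma_{l,j})\ge\frac{\gamma_{j,i}+\gamma_{i,j}}m\ge0 .
\end{equation}
The process $c_e(X)$ has drift $a_e(Z)$ and variance rate $v_e(Z)$, where $a_e=\mathcal Lc_e$ and $v_e=|\sigma^\top\nabla c_e|^2$. The functions $r_i$ and $a_e$ are bounded and $\beta$-H\"older. Lemma~\ref{lem:glaeser} in the appendix provides a constant $K\ge1$ such that
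\begin{equation}\label{eq:glaeser}
a_e+Kc_e^p\ge0,\qquad v_e\le4c_e\,(a_e+Kc_e^p).
\end{equation}

For $\delta\ge0$ define the surcharged costs, performance index and value by
\begin{gather*}
\kappa_e^\delta=c_e+\delta\big(|a_e|+\delta^{\beta/2}\big),\\
J_\delta(\alpha)=P_{i_0}(X_0)+\E\bigg[\int_0^1r_{\uu_t}(Z_t)\,dt+G_{\uu_1}-\sum_{n=1}^N\kappa^\delta_{e_n}(Z_{\tau_n})\bigg],\qquad U(\delta)=\sup_\alpha J_\delta(\alpha).
\end{gather*}
It\^o's formula, applied to $P_{\iota_n}(X)$ between consecutive switches, shows that $J_0=J$. Each strategy has boundedly many switches, so $J_\delta(\alpha)\uparrow J(\alpha)$ as $\delta\downarrow0$. Hence
\begin{equation}\label{eq:Ulimit}
U(\delta)\uparrow V<\infty\qquad\text{as }\delta\downarrow0 .
\end{equation}

\begin{lemma}\label{lem:delay}
There is a constant $K'$ such that $V^h\ge U(K'h)-Ch^{\beta/2}$.
\end{lemma}
\begin{proof}
Fix a strategy $\alpha$. For $\vartheta\in[0,h)$, let $\alpha^\vartheta$ make the same switches at the grid times
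\[
\tau_n^\vartheta=1\wedge h\lceil(\tau_n+\vartheta)/h\rceil\in[\tau_n,\tau_n+2h].
\]
The terminal mode is unchanged. For $1\le k<T$, the mode of $\alpha^\vartheta$ on $[t_k,t_{k+1})$ is $\uu_{t_k-\vartheta}$. Since $\E|Z_t-Z_s|^\beta\le Ch^{\beta/2}$ for $|t-s|\le2h$, the expected integral of $r$ under $\alpha^\vartheta$ is within $Ch^{\beta/2}$ of
\[
\E\sum_{k=1}^{T-1}h\,r_{\uu_{t_k-\vartheta}}(Z_{t_k-\vartheta}).
\]
The average of this expression over $\vartheta\in[0,h)$ is exactly $\E\int_0^{1-h}r_{\uu_t}(Z_t)\,dt$.

For the costs, It\^o's formula and the H\"older continuity of $a_e$ give, on $\{\tau_n\le1\}$,
\[
\E\big[c_{e_n}(X_{\tau_n^\vartheta})\,\big|\,\F_{\tau_n}\big]
\le c_{e_n}(X_{\tau_n})+2h\big(|a_{e_n}(Z_{\tau_n})|+Ch^{\beta/2}\big)
\le\kappa_{e_n}^{K'h}(Z_{\tau_n})
\]
if $K'$ is large enough. Therefore $V^h\ge h^{-1}\int_0^hJ(\alpha^\vartheta)\,d\vartheta\ge J_{K'h}(\alpha)-Ch^{\beta/2}$.
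\end{proof}

\section{The counting theorem}
The argument in this section uses no state process and no triangle inequality. Consider any switching problem with bounded progressively measurable running rewards $r_i(t)$, integrable terminal rewards, and bounded continuous adapted costs $\kappa_e(t)\ge0$. Write $\Delta(\alpha)\ge0$ for its value minus the performance of $\alpha$. Put
\[
\theta=2^{-m-3}m^{-4}.
\]

\begin{definition}\label{def:window}
Let $\eta>0$, and let $S_1\le S_1'\le S_2\le S_2'\le\cdots$ be stopping times. The intervals $[S_w,S_w')$ are windows of level $\eta$ if, whenever $S_w\le1$,
\begin{gather}
|\kappa_e(t)-\kappa_e(S_w)|\le\theta\max\{\kappa_e(S_w),\eta\}\quad\text{for all $e$ and }t\in[S_w,S_w'\wedge1],\label{eq:W1}\\
\int_{S_w}^{S_w'\wedge1}\max_{i\in\I}|r_i(t)-r_i(S_w)|\,dt\le\eta.\label{eq:W2}
\end{gather}
In window $w$, an edge $e$, and any switch along it, is called heavy if $\kappa_e(S_w)\ge\eta$.
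\end{definition}

\begin{theorem}[Counting Theorem]\label{thm:count}
Given windows of level $\eta$ and a strategy $\alpha$, let $H_w$ be the number of heavy switches that $\alpha$ makes in window $w$. Then
\[
\E\sum_wH_w\le2^{m+3}m^2\bigg(\E\,\#\{w:S_w\le1\}+\frac{\Delta(\alpha)}\eta\bigg).
\]
\end{theorem}

\begin{proof}
Consider a window with $S_w\le1$. Rank the modes by $r_i(S_w)$, with larger rewards ranked higher. Call $\kappa_e(S_w)$ the \emph{frozen cost} of $e$. List the $M=m(m-1)$ edges as $f_1,\dots,f_M$, with frozen costs $\bar\kappa_1\ge\dots\ge\bar\kappa_M$. Ties are broken by a fixed rule, so both orders are $\F_{S_w}$-measurable.

\paragraph{Step 1: many heavy switches force many idle loops.}
An \emph{idle loop} is a block of consecutive switches in the window which starts and ends in the same mode $j$, visits no mode ranked above $j$, and contains a heavy switch.

A block which visits at most $n$ modes and contains no idle loop has at most $2^n-2$ heavy switches. This is clear for $n=1$. For $n>1$, let $j$ be the highest mode visited. There is no heavy switch between the first and last visits to $j$. Apart from the switch which first enters $j$ and the one which last leaves it, what remains is two blocks, each visiting at most $n-1$ modes. Induction gives the bound $2(2^{n-1}-2)+2=2^n-2$.

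The window therefore contains at least $\lfloor2^{-m}H_w\rfloor$ disjoint idle loops. Select such a family by any fixed rule. The selection may depend on the future, as it is used only in the estimates. The \emph{type} of a loop is the least $l$ such that it uses $f_l$; this edge is necessarily heavy. If $L_{w,l}$ is the number of selected loops of type $l$, then
\begin{equation}\label{eq:loops}
\sum_{l=1}^ML_{w,l}\ge2^{-m}H_w-1 .
\end{equation}

\paragraph{Step 2: a non-anticipating modification.}
Fix $l$ and suppose that $f_l$ is heavy. The switches along $f_1,\dots,f_{l-1}$ divide the other switches in the window into at most $1+H_w$ blocks, called \emph{runs}.

A second controller observes $\alpha$. It copies the switches along $f_1,\dots,f_{l-1}$ when they occur, but only records the switches of a run in a pending list. It clears the list on two kinds of occasion:
\begin{enumerate}
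\item[(a)] when $\alpha$ arrives in a mode ranked above all the earlier modes of the run, including its starting mode;
\item[(b)] when the run ends, which is either at the next switch along $f_1,\dots,f_{l-1}$, just before copying it, or at the end $S_w'\wedge1$ of the window.
\end{enumerate}
To clear the list, it moves at once from its own mode to the current mode of $\alpha$. It follows a simple path of least frozen cost among those formed from edges in the list.

These decisions use only current information, and the number of switches does not increase. The two controllers leave the window in the same mode. The modification can therefore be made or omitted in each window separately, on the basis of $\F_{S_w}$, and the result is a strategy.

\paragraph{Step 3: the gain from the modification.}
Let $D_{w,l}$ be the pathwise gain of the second controller over $\alpha$ in the window. The second controller always occupies the highest mode visited so far in the current run. By \eqref{eq:W2}, it loses at most $2\eta$ in running reward.

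A selected loop of type $l$ lies within one run, and none of its switches triggers (a). It therefore lies within one pending list. Delete all selected loops of type $l$ from a list. The remaining walk contains a simple path $\pi'$ with the same endpoints, and the path $\pi$ that is executed has no greater frozen cost than $\pi'$.

Both paths have fewer than $m$ edges. By \eqref{eq:W1}, the actual cost of any edge in the list is within $\theta\bar\kappa_l$ of its frozen cost throughout the window. So the payment for $\pi$ exceeds what $\alpha$ paid for $\pi'$ by at most $2\theta m\bar\kappa_l$. In addition, $\alpha$ paid at least $(1-\theta)\bar\kappa_l\ge\bar\kappa_l/2$ for each deleted loop, and its other payments were non-negative.

The list is cleared at most $m$ times in a run. Since $\eta\le\bar\kappa_l$, it follows that
\begin{equation}\label{eq:gain}
D_{w,l}\ge\bar\kappa_l\Big(\tfrac12L_{w,l}-2\theta m^2(1+H_w)-2\Big).
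\end{equation}

\paragraph{Step 4: summation.}
Set $D_{w,l}=0$ if $S_w>1$ or $f_l$ is not heavy. For fixed $l$, make the modification in exactly those windows where $\E[D_{w,l}|\F_{S_w}]>0$. The resulting strategy cannot exceed the value. As $\sum_w|D_{w,l}|$ is bounded, this gives
\[
\sum_w\E\Big[\big(\E[D_{w,l}|\F_{S_w}]\big)^+\Big]\le\Delta(\alpha).
\]
Condition \eqref{eq:gain} on $\F_{S_w}$ and divide by $\bar\kappa_l\ge\eta$. On $\{S_w\le1\}$,
\[
\E\Big[\tfrac12L_{w,l}-2\theta m^2(1+H_w)-2\,\Big|\,\F_{S_w}\Big]\le\eta^{-1}\big(\E[D_{w,l}|\F_{S_w}]\big)^+ .
\]
This also holds when $f_l$ is not heavy, because then $L_{w,l}=0$. Sum over $l$. By \eqref{eq:loops} and $2\theta m^2M\le2^{-m-2}$, the sum of the integrands on the left is at least $2^{-m-2}H_w-2m^2$. Taking expectations and summing over $w$ completes the proof.
\end{proof}

\section{The rate of convergence}
Return to the setting of Section~\ref{sec:reduction}. Fix $\delta\in(0,1]$ and write
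\[
\varepsilon=\delta^{\beta/2},\qquad\kappa_e=\kappa_e^\delta,\qquad\rho_e=|a_e|+\kappa_e^p .
\]
The functions $\kappa_e$ and $\rho_e$ are bounded by $C$. Since $\kappa_e\ge\delta^{1+\beta/2}$,
\begin{equation}\label{eq:floor}
\kappa_e^p\ge\varepsilon,\qquad\kappa_e^{1-p}\ge\delta,\qquad\delta\kappa_e^{2p-1}\le\varepsilon .
\end{equation}
By \eqref{eq:glaeser}, $|a_e|\le\rho_e$ and $v_e\le C\kappa_e\rho_e$. Thus $\kappa_e$ needs a time of order at least $\kappa_e/\rho_e$ to change by a fixed factor.

\subsection{A weighted count of the switches}
\begin{lemma}\label{lem:weighted}
There is a constant $t_*$, independent of $\delta$, such that
\[
U(\delta)-U(2\delta)\le C\delta\sum_f\E\int_0^{t_*}\frac{\rho_f^2}{\kappa_f}(Z_t)\,dt ,
\]
where the sum is over all edges.
\end{lemma}
\begin{proof}
For a strategy $\alpha$ let $\Delta(\alpha)=U(\delta)-J_\delta(\alpha)$. Since $\kappa_e^{2\delta}-\kappa_e^\delta\le2\delta(|a_e|+\varepsilon)\le2\delta\rho_e$,
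\begin{equation}\label{eq:difference}
U(\delta)-U(2\delta)\le\Delta(\alpha)+2\delta\,\E\sum_{n=1}^N\rho_{e_n}(Z_{\tau_n}).
\end{equation}
Fix an edge $e$. For $\eta,A\in\{2^n:n\in\mathbb Z\}$ define
\[
B=\{\eta\le\kappa_e\le2\eta,\ A\le\rho_e\le2A\},\qquad
B'=\{\eta/2\le\kappa_e\le4\eta,\ A/2\le\rho_e\le4A\}.
\]
For fixed $\delta$, finitely many of the closed sets $B$ are non-empty, and they cover $\R^q$. Fix one of them and put
\[
\ell=\eta^{1/(2+\beta)},\qquad R(z)=\sum_f\frac{\rho_f(z)}{\kappa_f(z)+\eta}.
\]
Then $\ell\le C$, $\ell^\beta=\eta^p$ and $\ell^2=\eta^{1-p}$. By \eqref{eq:floor}, $\delta\eta^p\le2\eta$. The term $f=e$ shows that $\ell^{-2}\le CR$ on $B'$.

\paragraph{Construction of the windows.}
Let $S$ be the first time, not before the end of the previous window, at which $Z\in B$. If $S\le1$, define for $t\ge S$ the vector
\[
\xi_t=\bigg(\frac{Z_t-Z_S}\ell,\ \Big(\frac{c_f(X_t)-c_f(X_S)}{\kappa_f(Z_S)+\eta}\Big)_f\bigg).
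\]
Let $S'$ be the minimum of $S+1/R(Z_S)$ and the first time at which $|\xi|=\lambda$. Here $\lambda\in(0,1]$ is a small constant. Each window has length at most $C\ell^2$, so all of them end before a constant time $t_*$.

For $t\in[S,S']$, the functions $r_i$ and $a_f$ differ from their values at $Z_S$ by at most $C\lambda^\beta\eta^p$. Consequently
\begin{gather*}
|\kappa_f(Z_t)-\kappa_f(Z_S)|\le C\lambda^\beta\big(\kappa_f(Z_S)+\eta\big),\qquad
|\rho_e(Z_t)-\rho_e(Z_S)|\le C\lambda^\beta\rho_e(Z_S),\\
\int_S^{S'}\max_i|r_i(Z_s)-r_i(Z_S)|\,ds\le C\lambda^\beta\eta .
\end{gather*}
Choose $\lambda$, independently of $\delta$, $\eta$ and $A$, so small that \eqref{eq:W1} and \eqref{eq:W2} hold on the whole of $[S,S']$ and $Z$ remains in $B'$ there.

During a window, $\kappa_f+\eta$ and $\rho_f+\eta^p$ stay within constant factors of their initial values. Moreover, $\eta^p/(\kappa_f+\eta)\le\ell^{-2}\le CR$. It follows that $R(Z_t)$ is comparable to $R(Z_S)$, and that the drift and variance rate of $\xi$ are at most $CR(Z_S)$. Lemma~\ref{lem:exit} in the appendix then gives
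\[
1\le CR(Z_S)\,\E[S'-S|\F_S]\le C\,\E\bigg[\int_S^{S'}R(Z_t)\,dt\,\bigg|\,\F_S\bigg].
\]
On $B'$,
\[
AR\le C\sum_f\frac{\rho_e\rho_f}{\kappa_e+\kappa_f}\le C\sum_f\frac{\rho_f^2}{\kappa_f}.
\]
Summing over the windows yields
\begin{equation}\label{eq:windows}
A\,\E\,\#\{w:S_w\le1\}\le C\sum_f\E\int_0^{t_*}\one_{B'}(Z_t)\frac{\rho_f^2}{\kappa_f}(Z_t)\,dt<\infty .
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:windows} there are finitely many windows, so they cover $\{t\le1:Z_t\in B\}$. Every switch along $e$ made while $Z\in B$ is thus a heavy switch in some window, and its weight in \eqref{eq:difference} is at most $2A$. Apply Theorem~\ref{thm:count} and \eqref{eq:windows}, and sum over $\eta$, $A$ and $e$. For each $e$ the sets $B'$ have bounded overlap, so
\[
\E\sum_{n=1}^N\rho_{e_n}(Z_{\tau_n})\le C\sum_f\E\int_0^{t_*}\frac{\rho_f^2}{\kappa_f}(Z_t)\,dt+C_\delta\,\Delta(\alpha),
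\]
with $C_\delta<\infty$ independent of $\alpha$. Insert this in \eqref{eq:difference} and let $\Delta(\alpha)\to0$.
\end{proof}

\subsection{An occupation estimate}
Where the drift of a cost dominates $c_e^p$, inequality \eqref{eq:glaeser} says that the cost leaves zero about as readily as the square of a Brownian motion does. The factor $4$ in that inequality is essential for the case $\beta=1$ below.

\begin{lemma}\label{lem:occupation}
For every edge $e$, $\displaystyle\ \delta\,\E\int_0^{t_*}\frac{\rho_e^2}{\kappa_e}(Z_t)\,dt\le C\delta^{\beta/2}$.
\end{lemma}
\begin{proof}
Drop the subscript $e$ and put $\Lambda=8K/p$. Where $|a|\le\Lambda\kappa^p$, \eqref{eq:floor} gives $\delta\rho^2/\kappa\le C\delta\kappa^{2p-1}\le C\varepsilon$. Elsewhere $a>0$ by \eqref{eq:glaeser}, and $a>2\varepsilon$ and $\rho\le2a$. This remaining set is covered by the closed sets
\[
B_A=\{A\le a\le2A,\ c^p\le2A/\Lambda\},\qquad A\in\{2^n:n\in\mathbb Z\},\quad\varepsilon\le A\le C .
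\]
Fix $A$ and put
\[
\ell=A^{1/\beta},\qquad y_t=\frac{c(X_t)}{A\ell^2},\qquad\mu=\frac\delta{\ell^2}\le1 .
\]
Then $c(X_t)^p=Ay_t^p$. It suffices to estimate the integral of $\delta a^2/\kappa$, and on $B_A$
\begin{equation}\label{eq:onBA}
\frac{\delta a^2}\kappa\le\frac{4\delta A^2}{c+\delta A}=\frac{4A\mu}{y+\mu}.
\end{equation}

Define successive intervals $[S,S')$ as before. Each begins at a time $S\le t_*$ with $Z_S\in B_A$. It ends after time $\ell^2$, or earlier if the norm of $((Z_t-Z_S)/\ell,\,y_t-y_S)$ reaches $\lambda$. For a sufficiently small constant $\lambda$, throughout the interval
\[
\bar a:=a(Z_t)/A\in[1/2,4],\qquad Ky^p\le4K/\Lambda=p/2,\qquad y\le1 .
\]
When time is measured in units of $\ell^2$, the process $y$ has drift $\bar a$ and, by \eqref{eq:glaeser}, variance rate at most $4y(\bar a+Ky^p)$. Lemma~\ref{lem:exit} gives
\begin{equation}\label{eq:duration}
\ell^2\le C\,\E[S'-S|\F_S].
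\end{equation}
In particular there are finitely many intervals, and they cover $\{t\le t_*:Z_t\in B_A\}$.

Let $\nu\in(0,1]$. In the same time units, It\^o's formula shows that the drift of $(y+\nu)^{1/2+p}$ is at least
\[
\big(\tfrac12+p\big)(y+\nu)^{p-1/2}\Big(\bar a-(1-2p)(\bar a+Ky^p)\Big)\ge\frac p4\,(y+\nu)^{p-1/2}.
\]
The drift of $(y+\nu)^{1/2}$ is at least
\[
\frac{\bar a\nu-Ky^{1+p}}{2(y+\nu)^{3/2}}\ge\frac\nu{4(y+\nu)^{3/2}}-\frac K2\,(y+\nu)^{p-1/2}.
\]
The process $(y+\nu)^{1/2}+(2K/p)(y+\nu)^{1/2+p}$ is bounded by $C$, and by these two estimates its drift is at least $\frac14\nu(y+\nu)^{-3/2}$. Hence, uniformly in $\nu$,
\[
\E\bigg[\int_S^{S'}\frac{\nu\,dt}{(y_t+\nu)^{3/2}}\,\bigg|\,\F_S\bigg]\le C\ell^2 .
\]
Now use
\[
\frac1{y+\mu}\le1+\int_\mu^1\frac{d\nu}{(y+\nu)^2}\le1+\int_\mu^1\frac\nu{(y+\nu)^{3/2}}\,\frac{d\nu}{\nu^{3/2}}
\]
to obtain
\[
\E\bigg[\int_S^{S'}\frac{A\mu\,dt}{y_t+\mu}\,\bigg|\,\F_S\bigg]\le CA\sqrt\mu\,\ell^2=C\sqrt\delta\,A^{1-1/\beta}\ell^2\le C\varepsilon\,\E[S'-S|\F_S].
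\]
The last step uses $A\ge\varepsilon$, $\beta\le1$ and \eqref{eq:duration}. Sum over the intervals and over $A$, and recall \eqref{eq:onBA}. All intervals end before a constant time, and $a\in[A/2,4A]$ holds for at most four values of $A$ at once. The total is therefore at most $C\varepsilon$.
\end{proof}

\subsection{The error of the dynamic programming scheme}
\begin{theorem}[Rate of Convergence]\label{thm:main}
Suppose that Assumptions~\ref{ass:state} and~\ref{ass:costs} hold for some $\beta\in(0,1]$. Then, for every $h=1/T$,
\[
|V-Y_0^{i_0}|\le Ch^{\beta/2}\qquad\text{and}\qquad0\le V-J(\alpha^h)\le Ch^{\beta/2}.
\]
The constant depends only on $m$, $\beta$, the dimensions, and the bounds and H\"older constants in the assumptions.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:weighted} and~\ref{lem:occupation} give $U(\delta)-U(2\delta)\le C\delta^{\beta/2}$ for $\delta\le1$. By \eqref{eq:Ulimit},
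\[
V-U(\delta)=\sum_{n\ge1}\big(U(2^{-n}\delta)-U(2^{1-n}\delta)\big)\le C\delta^{\beta/2}.
\]
With Lemma~\ref{lem:delay}, this proves $0\le V-V^h\le Ch^{\beta/2}$ when $K'h\le1$. For larger $h$, compare any strategy with the one that waits until time $1$ and then moves to the same terminal mode. Since $c_e\ge0$, this gives $V-V^h\le C$, which suffices.

By Assumption~\ref{ass:costs}, a grid strategy loses nothing if simultaneous switches are merged and switches at time $1$ are removed. So $V^h$ is a supremum over adapted sequences of modes chosen at $t_0,\dots,t_{T-1}$. Replacing the integral of $\psi$ by its left Riemann sum changes the performance of each sequence by at most $Ch^{\beta/2}$. After this replacement, backward induction shows that the supremum is $Y_0^{i_0}$ and that $\alpha^h$ attains it, as in \cite{MartyrD}. Both claims follow.
\end{proof}

\begin{remark}\label{rem:positive}
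Suppose in addition that $\gamma_{i,j}+\gamma_{j,i}\ge c_0>0$ for $i\ne j$. By \eqref{eq:cpos} and the comparison with waiting, nearly optimal strategies then have $\E N\le C/c_0$. Rounding each switch up to the grid gives $V-V^h\le Ch/c_0$. The next section shows that this first-order accuracy can be lost when the round trip is free at a single point.
\end{remark}

\section{Sharpness}\label{sec:sharp}
In this section $m=2$, $i_0=1$, $\psi_1=\psi_2=0$, and $Z=X=W$ is a one-dimensional Brownian motion started at zero.

\subsection{Costs which vanish at one point}
The first example adapts the stop-loss start-gain strategy studied by Carr and Jarrow \cite{CJ}.

\begin{proposition}\label{prop:point}
Let $g\ge0$ be bounded, continuous and even, with $g(x)=o(|x|)$ as $x\to0$. Put
\[
\gamma_{1,2}=\gamma_{2,1}=g,\qquad\Gamma_1=-g(W_1)\one_{\{W_1<0\}},\qquad\Gamma_2=-g(W_1)\one_{\{W_1>0\}}.
\]
There is an absolute constant $R\ge1$ such that, for every $h=1/T$,
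\[
V-Y_0^1\ge\frac1{11}\,\inf\Big\{\frac{g(x)}x:\ \frac{\sqrt h}2\le x\le R\Big\}.
\]
\end{proposition}
\begin{proof}
Clearly $V\le0$. Move to mode $1$ when $W$ hits $\eta$, and to mode $2$ when it hits $-\eta$. By the upcrossing inequality this costs $O(g(\eta)/\eta)$ on average, and the terminal loss is at most $\max_{|x|\le\eta}g(x)$. Letting $\eta\downarrow0$ gives $V=0$.

For a grid strategy, let $s_k=1$ or $-1$ according as mode $1$ or $2$ is chosen at $t_k$, and put $s_T=\operatorname{sign}W_1$. The total loss, including the terminal one, is at least $\sum_{k=1}^Tg(W_{t_k})\one_{\{s_k\ne s_{k-1}\}}$.

Let $\chi=\E|W_1|=\sqrt{2/\pi}$, and choose $R\ge1$ so that $2\,\E[|W_1|\one_{\{\max_{t\le1}|W_t|>R\}}]\le\chi/4$. Put $\tilde s_k=s_k$ if $\max_{j\le k}|W_{t_j}|\le R$, and $\tilde s_k=\tilde s_{k-1}$ otherwise. Summation by parts and the martingale property give
\[
\frac{3\chi}4\le\E[\tilde s_TW_1]=\E\sum_{k=1}^T(\tilde s_k-\tilde s_{k-1})W_{t_k}\le2\,\E\sum_{k=1}^T|W_{t_k}|\one_{\{s_k\ne s_{k-1},\ |W_{t_k}|\le R\}} .
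\]
On the other hand,
\[
\E\sum_{k=1}^T|W_{t_k}|\one_{\{|W_{t_k}|<\sqrt h/2\}}\le\sum_{k=1}^T\frac{h/4}{\sqrt{2\pi kh}}\le\frac\chi4 .
\]
So the expected sum of $|W_{t_k}|$ over switches with $\sqrt h/2\le|W_{t_k}|\le R$ is at least $\chi/8>1/11$. The claim follows.
\end{proof}

For the smooth cost $g(x)=x^2/(1+x^2)$, Proposition~\ref{prop:point} and Theorem~\ref{thm:main} show that the error is of exact order $\sqrt h$.

Next take $g(x)=\int_0^{|x|}\phi(s)\,ds$, where $\phi\ge0$ is continuous, compactly supported and non-decreasing on $[0,R]$, with $\phi(0)=0$. Then $g$ is bounded, Lipschitz and $C^1$, and the error is at least $\phi(\sqrt h/4)/22$. This lower bound can tend to zero arbitrarily slowly.

\subsection{Signed costs of limited smoothness}
\begin{proposition}\label{prop:signed}
Let $\beta\in[0,1]$, $h=1/T$ and $\varphi(x)=-2h^{1+\beta/2}\cos(x/\sqrt h)$. Put
\[
\gamma_{1,2}=\varphi,\qquad\gamma_{2,1}=-\varphi,\qquad\Gamma_1=0,\qquad\Gamma_2=\varphi(W_1).
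\]
The norm of $\varphi$ in $C_b^{2,\beta}$ (in $C_b^2$ if $\beta=0$) is bounded uniformly in $h$. With $\varrho=2(1-e^{-1/2})<1$,
\[
V-Y_0^1=h^{\beta/2}\Big(\frac{1-\varrho}\pi+O(h)\Big).
\]
\end{proposition}
\begin{proof}
The bound on the norm follows by differentiation. By It\^o's formula,
\[
J(\alpha)=h^{\beta/2}\,\E\int_0^1\one_{\{\uu_t=2\}}\cos(W_t/\sqrt h)\,dt .
\]
Put $F(t)=\E\big[(\cos(W_t/\sqrt h))^+\big]$. Following the sign of the integrand on finer and finer grids shows that $V=h^{\beta/2}\int_0^1F(t)\,dt$. Also
\[
\E\bigg[\int_{t_k}^{t_{k+1}}\cos(W_t/\sqrt h)\,dt\,\bigg|\,\F_{t_k}\bigg]=\varrho h\cos(W_{t_k}/\sqrt h),
\]
so $Y_0^1=\varrho h^{\beta/2}\sum_{k<T}hF(t_k)$. The function $(\cos x)^+$ has mean $1/\pi$ and an absolutely convergent Fourier series. Hence $F(t)=1/\pi+O(e^{-t/(2h)})$, and both the integral and the sum equal $1/\pi+O(h)$.
\end{proof}

Thus the worst-case order in Theorem~\ref{thm:main} is exact for every $\beta\in(0,1]$, and a $C^2$ bound gives no uniform rate. Adding a sufficiently small positive constant to both costs changes $V$ as little as desired and does not increase $Y_0^1$. These two conclusions therefore also hold under the strict triangle inequality assumed in \cite{MartyrD}.

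\section{Conclusion}
For an uncontrolled state with bounded $\beta$-H\"older data and consistent terminal rewards, explicit dynamic programming has worst-case order exactly $\beta/2$ over signed $C_b^{2,\beta}$ costs satisfying the triangle inequality. The positive lower bound on the costs used in earlier work is replaced by a count of switches which depends only on relative changes in the costs and on the variation of the rewards. The constant obtained grows exponentially with the number of modes. Mode-dependent dynamics, unbounded data, and the further errors from approximating the state or the conditional expectations are not covered.

\appendix
\section{Supplementary proofs}
The first lemma refines Glaeser's inequality for non-negative functions \cite{Glaeser}. The choice of scale is familiar from the work of Fefferman and Phong \cite{FP}.

\begin{lemma}\label{lem:glaeser}
Let $c\in C_b^{2,\beta}(\R^d)$ be non-negative, and let $b$ and $\sigma$ be bounded. There is a constant $K\ge1$, depending only on $\beta$, the dimensions and the bounds, such that
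\[
\mathcal Lc+Kc^p\ge0,\qquad|\sigma^\top\nabla c|^2\le4c\,(\mathcal Lc+Kc^p).
\]
\end{lemma}
\begin{proof}
At a zero of $c$ one has $\nabla c=0$ and $D^2c\ge0$, so both claims hold. Fix a point with $c>0$ and put $\ell=c^{1/(2+\beta)}$, so that $\ell^\beta=c^p$. Let $c'$ and $c''$ be the derivatives of $c$ along a fixed vector, which is either $b$ or a column of $\sigma$ at that point. Taylor's formula gives
\[
0\le c+sc'+s^2\big(\tfrac12c''+C\ell^\beta\big)\qquad\text{for }|s|\le\ell .
\]
Put $Q=\frac12c''+(C+1)\ell^\beta$. Taking $s=\pm\ell$ and using $c=\ell^{2+\beta}$ gives $|c'|\le\ell Q$. In particular $Q\ge0$. If $c'\ne0$, the value $s=-c'/(2Q)$ is allowed, and it gives $0\le c-c'^2/(4Q)$. In every case, therefore, $c'^2\le4cQ$.

For the vector $b$ this yields $|b\cdot\nabla c|\le C\sqrt c\le Cc^p$. Sum the inequalities $Q\ge0$ and $c'^2\le4cQ$ over the columns of $\sigma$, and absorb $b\cdot\nabla c$ into $Kc^p$.
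\end{proof}

\begin{lemma}\label{lem:exit}
Let $S$ be a bounded stopping time, let $R>0$ be $\F_S$-measurable, and let $\lambda\in(0,1]$. Let $(\xi_t)_{t\ge S}$ be a vector-valued It\^o process with $\xi_S=0$, and put
\[
S'=(S+1/R)\wedge\inf\{t\ge S:|\xi_t|\ge\lambda\}.
\]
Suppose that on $[S,S']$ the norm of the drift of $\xi$ and the trace of its covariance rate are at most $K_0R$. Then
\[
1\le\big(1+3K_0\lambda^{-2}\big)\,R\,\E[S'-S|\F_S].
\]
\end{lemma}
\begin{proof}
Since $|\xi|\le1$ on $[S,S']$, It\^o's formula gives $\E[|\xi_{S'}|^2|\F_S]\le3K_0R\,\E[S'-S|\F_S]$. By the definition of $S'$, one has $1\le R(S'-S)+\lambda^{-2}|\xi_{S'}|^2$. Take conditional expectations.
\end{proof}

\end{document}
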